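# Sparse Nonlinear Regression: Optimal Estimation in Polynomial Time for Arbitrary Monotone Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of an $s$-sparse vector $\beta^*\in\mathbb R^d$ from $n$ observations of $y=f(x^\top\beta^*)+e$, where the known link $f$ is nondecreasing and otherwise arbitrary. It may be flat, discontinuous or singular. More generally, the law of $y$ may be any family with monotone likelihood ratio in $x^\top\beta^*$.

For Gaussian design, once $n$ passes a threshold set by the signal strength, a single polynomial-time algorithm attains squared Hellinger error $Cs\log(ed/s)/n$. The constant $C$ depends on neither the link nor the noise. A lower bound shows that the resulting $\ell_2$ error is minimax optimal for each individual link, under a mild condition on its modulus of continuity. For a large class of unknown non-Gaussian designs, the same Hellinger rate holds up to logarithmic factors, even under misspecification. Under a standard lattice assumption, the result fails if monotone likelihood ratio is weakened to stochastic monotonicity.

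## 1 Introduction

Let $\beta^*\in\mathbb R^d$ have at most $s$ nonzero entries, and suppose we observe $n$ independent copies of $(x,y)$ with

$$y=f(x^\top\beta^*)+e. \tag{1.1}$$

Yang, Wang, Liu, Eldar and Zhang (2015) study this model for a known link with $0<a\le f'\le b$. With noise level $\sigma$, their upper bound on the $\ell_2$ error is of order $\sigma ba^{-2}\sqrt{s\log d/n}$. Their lower bound is of order $\sigma b^{-1}\sqrt{s\log(d/s)/n}$.

These bounds agree only when $b/a$ is bounded. They say nothing about saturation or rectification, where $a=0$, or about quantization, where $b=\infty$. Exhaustive search needs no slope bounds. This leaves a basic question: what is the best accuracy for a given monotone link, and can it be reached efficiently?

We treat this question in a wider model. A *channel* is a known family $(Q_u)_{u\in\mathbb R}$ of distributions on $\mathbb R$, and we assume

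$$y\mid x\sim Q_{x^\top\beta^*}. \tag{1.2}$$

We call the channel *monotone* if $dQ_v/dQ_u$ is nondecreasing whenever $u<v$. Examples are:

- model (1.1) with any nondecreasing $f$, and with log-concave noise or no noise;
- binary responses with any nondecreasing success probability;
- exponential families whose natural parameter is nondecreasing in $u$;
- any of these followed by quantization or censoring.

### 1.1 Main Results

Let $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$ be the squared Hellinger distance, and put
$$H^2(\beta,\beta')=\mathbb E\,h^2(Q_{x^\top\beta},Q_{x^\top\beta'}).$$
For standard Gaussian design and every monotone channel, our estimator satisfies

$$H^2(\widehat\beta,\beta^*)\le C\varepsilon,\qquad \varepsilon\asymp \frac{s\log(ed/s)}{n}, \tag{1.3}$$

up to an optimization error that decays geometrically. The constant $C$ is absolute. The channel affects only the sample size from which (1.3) applies.

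The $\ell_2$ error is governed by the modulus $\omega(r)\asymp\mathbb E\,h^2(Q_{U-r},Q_{U+r})$, where $U\sim N(0,1)$. It is of the order of the solution of $\omega(r)=\varepsilon$. The table gives some consequences for $\|\beta^*\|_2=1$, all of them minimax optimal.

| Model | Order of $\omega(r)$ | $\ell_2$ rate |
|---|---|---|
| Fixed Lipschitz link, $N(0,\sigma^2)$ noise | $r^2\,\mathbb Ef'(U)^2/\sigma^2$ | $\sigma\sqrt{\varepsilon/\mathbb Ef'(U)^2}$ |
| Lipschitz link plus a jump, Gaussian noise | $r$ | $\varepsilon$ |
| $\operatorname{sign}(u)\lvert u\rvert^q$ with $0<q<1/2$, Gaussian noise | $r^{1+2q}$ | $\varepsilon^{1/(1+2q)}$ |
| Cantor function, Gaussian noise | $r^{1+\log_32}$ | $\varepsilon^{1/(1+\log_32)}$ |
| Identity link, uniform noise | $r$ | $\varepsilon$ |
| Noiseless quantizer with step $w\le1$ | $\min(1,r/w)$ | $w\varepsilon$ |
| Logistic model with slope $B\ge1$ | $\min(Br^2,r)$ | $\max(\sqrt{\varepsilon/B},\varepsilon)$ |

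The design need not be Gaussian or known. If $x$ and its score function are sub-exponential, (1.3) holds up to a power of $\log(1/\varepsilon)$. For links with slopes in $[a,b]$, this factor can be replaced by a power of $\log(2b/a)$.

### 1.2 Related Work

Rates of the form (1.3) go back to Le Cam (1973) and Birgé (1983), whose estimators compare all points of a net by pairwise tests. The $\rho$-estimators of Baraud, Birgé and Sart (2017) extend this theory to regression with unknown design. In our setting these methods search over exponentially many candidates.

Efficient methods for general links include the convex matching loss (Auer et al., 1995; Kakade et al., 2011), linear estimators for Gaussian design (Plan, Vershynin and Yudovina, 2017), and estimators based on a known score function (Yang, Balasubramanian and Liu, 2017). Their parameter error bounds are of order $n^{-1/2}$ at best.

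Faster rates are known for particular models, each with its own analysis. These include one-bit sensing and binary regression (Matsumoto and Mazumdar, 2022, 2025; Hsu and Mazumdar, 2024), noisy halfspaces (Zhang, Shen and Awasthi, 2020), quantized sensing (Chen and Yuan, 2024), and uniform noise (Yi and Neykov, 2024). The closest work on general monotone links is Zarifis et al. (2025), which we discuss in §4.

### 1.3 Main Contribution

To our knowledge, this is the first polynomial-time estimator that attains the Le Cam–Birgé rate for arbitrary monotone links. It rests on one structural fact. In a monotone channel, a bounded test between $Q_{u-r}$ and $Q_{u+r}$ points toward the true index whenever that index lies outside $[u-r,u+r]$, and its variance is then bounded by its mean. Averages of these tests therefore give a descent direction until the statistical limit is reached.

We also prove a lower bound for each channel, and show that stochastic monotonicity alone does not permit such an algorithm.

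**Organization.** §2 describes the estimator and §3 states the theorems. §4 compares them with earlier results. The main proofs are in §5, concluding remarks in §6, and proofs of the lemmas in Appendix A.

Throughout, $c$ and $C$ denote positive absolute constants and $\|\cdot\|$ is the Euclidean norm. The map $\mathcal T_k$ keeps the $k$ entries of largest magnitude, and $\|z\|_{(k)}=\|\mathcal T_kz\|$. We take $\|\beta^*\|=1$ except in Corollary 2, where the norm is unknown.

## 2 High-dimensional Estimation

### 2.1 Tests in Place of Derivatives

For two distributions $P$ and $Q$, let $\psi=d(Q-P)/d(Q+P)$. Le Cam's divergence is
$$D(P,Q)=\tfrac12\int\psi^2\,d(P+Q).$$
It is jointly convex and satisfies $h^2\le D\le\min(1,2h^2)$. We write $\psi_{u,v}$ for the function $\psi$ of the pair $(Q_u,Q_v)$, and set
$$D_r(u)=D(Q_{u-r},Q_{u+r}),\qquad \omega_\beta(r)=\mathbb E\,D_r(x^\top\beta).$$
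For standard Gaussian design and unit $\beta$, this modulus does not depend on $\beta$, and we call it $\omega(r)$.

Our search direction at a unit vector $\beta$ and resolution $r$ is

$$\widehat V_r(\beta)=(I-\beta\beta^\top)\,\frac1n\sum_{i=1}^n\psi_{u_i-r,\,u_i+r}(y_i)\,x_i,\qquad u_i=x_i^\top\beta. \tag{2.1}$$

In model (1.1) with $N(0,\sigma^2)$ noise, writing $f_\pm=f(u\pm r)$, the test is

$$\psi_{u-r,u+r}(y)=\tanh\frac{(f_+-f_-)(2y-f_+-f_-)}{4\sigma^2}. \tag{2.2}$$

### 2.2 The Algorithm

The algorithm has two tuning parameters $1\le\Lambda\le L$, specified in §3. For a small absolute constant $c_0\le1/2$, let
$$\gamma=\frac{c_0}{\Lambda^2},\qquad k=\min\Big\{d,\Big\lceil\frac{257s}{\gamma^4}\Big\rceil\Big\},\qquad R_t=\frac{\gamma^2\Lambda}{160L}\Big(1-\frac{\gamma^2}8\Big)^t,\qquad r_t=\frac{R_t}{40\Lambda}.$$

Let $\mathcal P_R$ be the map that applies $\mathcal T_k$, rounds each entry to the nearest multiple of $\gamma^2R/(16\sqrt k)$, and rescales to unit length. Rounding confines the iterates to small finite sets, which lets every iteration use the same sample.

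**Algorithm 1.** Given an initial vector $\bar\beta$, set $\beta^{(0)}=\mathcal P_{R_0}(\bar\beta)$. For $t=0,\dots,T-1$, set
$$\beta^{(t+1)}=\mathcal P_{R_{t+1}}\bigg(\beta^{(t)}+\frac{\gamma R_t}2\cdot\frac{\widehat V_{r_t}(\beta^{(t)})}{\|\widehat V_{r_t}(\beta^{(t)})\|_{(3k)}}\bigg),$$
with the convention $0/0=0$. Return $\widehat\beta=\beta^{(T)}$.

An iteration costs $O(nd)$ operations and $n$ evaluations of $\psi$. Geometrically decaying normalized steps are classical (Goffin, 1977). Thresholding at a level $k>s$ follows Jain, Tewari and Kar (2014).

### 2.3 Initialization

Choose a nondecreasing function $\chi:\mathbb R\to[0,1]$, for instance $\chi(y)=\mathbf 1\{y>y_0\}$. Define
$$F(u)=\int\chi\,dQ_u,\qquad \widehat w=\frac1n\sum_{i=1}^n\chi(y_i)x_i.$$

For standard Gaussian design, let $\bar\beta$ be $\mathcal T_s\widehat w$ rescaled to unit length. Otherwise, let $\bar\beta=\tilde\beta/\|\tilde\beta\|$, where $\tilde\beta$ solves the following convex program to accuracy $\sqrt\varepsilon$:

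$$\min_\beta\ \frac1n\sum_{i=1}^n\int_0^{x_i^\top\beta}[F(t)-\chi(y_i)]\,dt\quad\text{subject to}\quad\|\beta\|\le1,\ \ \|\beta\|_1\le\sqrt s,\ \ \widehat w^\top\beta\ge\varsigma/2. \tag{2.3}$$

The numbers $\varepsilon$ and $\varsigma$ are defined below. We count an evaluation of $\psi$ or $F$ as one operation.

## 3 Theoretical Results

### 3.1 Theory of Parameter Estimation

**Assumption 1** (Monotone channel). For all $u<v$, there is a nondecreasing function $\psi_{u,v}:\mathbb R\to[-1,1]$ with $d(Q_v-Q_u)=\psi_{u,v}\,d(Q_v+Q_u)$. It is jointly measurable in $(u,v,y)$, and it is the version used in (2.1).

**Assumption 2** (Smooth design). The vector $x$ has mean zero and a positive, locally Lipschitz density $p$, with score $S=\nabla\log p(x)$. For some $K\ge1$ and all unit vectors $v$,
$$\mathbb E\exp(|x^\top v|/K)\le2,\qquad \mathbb E\exp(|S^\top v|/K)\le2.$$

The algorithm uses $K$ but not $p$. The assumption covers well-conditioned Gaussians and independent Laplace or logistic coordinates. It also covers $x=z+g$, where $z$ is any centered sub-exponential vector and $g$ is an independent standard Gaussian, since then $S=-\mathbb E[g\mid x]$.

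**Assumption 3** (Signal). With $u^*=x^\top\beta^*$, there is a known $\varsigma\in(0,1]$ such that
$$\mathbb E[F(u^*)u^*]\ge\varsigma,\qquad \mathbb E[F(u^*+\tau)-F(u^*)]\ge\varsigma\tau\quad\text{for }0<\tau\le1.$$

This holds for every nonconstant $F$, with $\varsigma$ depending only on $F$ and $K$. To see this, let $p_*$ be the density of $u^*$ and $\phi=-\log p_*$. Jensen's inequality gives $\int p_*e^{|\phi'|/K}\le2$. Since $|\phi'|\le K\phi+Kp_*e^{|\phi'|/K}$, Grönwall's inequality bounds $p_*$ below on each compact set in terms of $K$ alone.

Fix a failure probability $\alpha\in(0,1)$ and choose $\varepsilon\le1$ and $L$ with

$$\varepsilon\ge\frac{s\log(ed/s)+\log(T/\alpha)}n,\qquad L=32K\log(2K/\varepsilon). \tag{3.1}$$

We distinguish three cases.

- **Case (G).** The design is $N(0,I_d)$ and the channel is any monotone channel. Take $K=2$ and $\Lambda=1$.
- **Case (A).** The design and channel are arbitrary subject to the assumptions. Take $\Lambda=L$. Here (1.2) may be misspecified: the law $P_x$ of $y$ given $x$ need only satisfy $\mathbb E\,h^2(P_x,Q_{u^*})\le\varepsilon$.
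- **Case (B).** Model (1.1) holds with log-concave noise, and all difference quotients of $f$ lie in $[a,b]$ with $a>0$. Take $\Lambda=\min\{L,\,32K\log(64Kb^2/a^2)\}$.

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that $\varepsilon L^2\le c\varsigma^2$ in case (G), and that $\varepsilon L^{20}\le c(\varsigma/K)^6$ in cases (A) and (B). Then, with probability at least $1-\alpha$, the output of Algorithm 1 satisfies*

$$H^2(\widehat\beta,\beta^*)\le C\Lambda^{22}\varepsilon\qquad\text{or}\qquad\|\widehat\beta-\beta^*\|\le\exp(-cT/\Lambda^4). \tag{3.2}$$

*In case (G), on the same event,*

$$\|\widehat\beta-\beta^*\|\le Cr+e^{-cT}\qquad\text{for every } r \text{ with }\ \omega(r)\ge C\varepsilon. \tag{3.3}$$

The second alternative in (3.2) is the optimization error. It is needed because the theorem covers noiseless invertible links, for which $H=1$ unless recovery is exact. If $T/\alpha$ is polynomial in $d$, we may take $\varepsilon\asymp s\log(ed/s)/n$. For a fixed channel and fixed $K$, the sample size condition then reduces to $n\gtrsim s\log(ed/s)$.

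With Gaussian noise, the first alternative in (3.2) is a bound on prediction error:
$$\mathbb E\min\big\{[f(x^\top\widehat\beta)-f(x^\top\beta^*)]^2,\ \sigma^2\big\}\le C\Lambda^{22}\sigma^2\varepsilon .$$

The next result recovers the magnitude of $\beta^*$ along with its direction, to the extent that the data identify it.

**Corollary 2.** *Consider (1.1) with nondecreasing $f$ and log-concave noise of variance $\sigma^2$. Suppose that $|f(u)|\le B\sigma(1+|u|)$ and $1/B\le\|\beta^*\|\le B$. Put*
$$\varepsilon=C\,[s\log(ed/s)+\log(nKB/\alpha)]/n.$$
*Assume that the hypotheses of Theorem 1 hold for the direction $\beta^*/\|\beta^*\|$ and the channel $u\mapsto Q_{tu}$, for all $t$ within a factor two of $\|\beta^*\|$. Then an estimator computable in time polynomial in $(n,d,K,B,1/\alpha)$ satisfies $H^2(\widehat\beta,\beta^*)\le C\Lambda^{22}\varepsilon$ with probability at least $1-3\alpha$.*

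### 3.2 Lower Bounds

**Theorem 3.** *Let $x\sim N(0,I_d)$ and let the channel be monotone. Suppose $d\ge C$, $2\le s\le d/8$ and $\varepsilon=s\log(ed/s)/n\le c$. If*
$$r\le\frac1{\log(1/\varepsilon)}\qquad\text{and}\qquad\sum_{j\ge0}\omega(2^{-j}r)\le c\varepsilon,$$
*then for every estimator there is an $s$-sparse unit vector $\beta^*$ at which $\|\widehat\beta-\beta^*\|\ge r/3$ with probability at least $1/2$.*

Theorem 3 matches (3.3) up to a constant whenever $\sum_j\omega(2^{-j}r)\lesssim\omega(r)$. This holds for every modulus of power type, including all those in §1.1.

Our last theorem shows that Assumption 1 has computational content. It uses the following form of the *continuous learning with errors* (CLWE) assumption. Let $w$ be a random unit vector in $\mathbb R^{d'}$, and let $x'\sim N(0,I_{d'})$ and $e'\sim N(0,10^{-4})$. No polynomial-time test distinguishes, with constant advantage, samples
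$$\big(x',\ \sqrt{d'}\,w^\top x'+e'\bmod1\big)$$
from samples whose second entry is independent and uniform. Bruna et al. (2021) derive this from the quantum hardness of approximating worst-case lattice problems within polynomial factors.

**Theorem 4.** *Assume CLWE. For every polynomial $n=n(d)$, there are noise densities on $[0,1]$, one for each $d$, with the following property. In the model $y=x^\top\beta^*+e$ with $x\sim N(0,I_d)$, no polynomial-time estimator achieves $H^2(\widehat\beta,\beta^*)\le0.01$ with probability $2/3$ for all unit vectors $\beta^*$.*

This channel is stochastically increasing, and Assumptions 2 and 3 hold with absolute constants. Exhaustive search attains $H^2=O(d\log(nd)/n)$ for it.

## 4 Connection to Prior Work

For differentiable $f$, the test (2.2) is asymptotic to $rf'(u)[y-f(u)]/\sigma^2$ as $r\to0$. The least-squares gradient used by Yang et al. (2015) is thus the zero-resolution limit of (2.1). At zero resolution, narrow steep parts of the link can add variance before the iterate is accurate enough to benefit from them. We instead keep $r$ proportional to the current error bound.

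For Gaussian design and noise, Theorems 1 and 3 replace the factors $b/a^2$ and $1/b$ in their bounds by a single quantity. For a fixed Lipschitz link it is $[\mathbb Ef'(U)^2]^{-1/2}$. Their setting allows discrete designs and an unknown sub-Gaussian noise law, which ours does not.

Matching the resolution to the current error is an established idea. It underlies margin-based learning of halfspaces (Balcan, Broder and Zhang, 2007) and the smoothed likelihood of Gupta et al. (2022) for location estimation.

Zarifis et al. (2025) apply this idea to general monotone activations through Gaussian smoothing. They treat dense parameters, standard Gaussian design and adversarial labels, and obtain squared loss at most a constant multiple of the optimum plus a small term. In model (1.1) the optimum includes the noise variance, so that guarantee does not determine the estimation rate. Our argument uses the ordering of tests due to Karlin and Rubin (1956), which is why it extends to other noise laws and other designs.

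Some dependence of the sample size on $\varsigma$ appears unavoidable. Consider Gaussian halfspaces whose minority class has probability $p_0$, observed with random label noise. This is a monotone channel with $\mathbb E[F(u^*)u^*]\approx p_0$. Diakonikolas et al. (2023) show that efficient statistical query algorithms need a sample size growing like $p_0^{-2}$ for it, while exhaustive search needs only about $d/p_0$. Our condition in case (G) has the same quadratic dependence, up to logarithms.

## 5 Proof of the Main Results

### 5.1 Proof of Theorem 1

We first state the lemmas that we need. They are proved in Appendix A. The first contains our main use of monotone likelihood ratios.

**Lemma 5.** *Let $u<v$, $\psi=\psi_{u,v}$ and $D=D(Q_u,Q_v)$. Put $m(w)=\int\psi\,dQ_w$ and $\mu(w)=\max\{|m(w)|,D\}$.*

*(a) $m(w)\ge D$ for $w\ge v$, $\ m(w)\le-D$ for $w\le u$, and $|m(w)|\le D$ for $w\in[u,v]$.*

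*(b) $\int\psi^2dQ_w\le2\mu(w)$ for every $w$.*

*(c) If $u,v,w\in[u_1,v_1]$, then $D\le\mu(w)\le4D(Q_{u_1},Q_{v_1})$.*

**Lemma 6.** *If $|\psi|\le1$ and $h=h(P,Q)$, then*
$$\int\psi^2dP\le2\int\psi^2dQ+4h^2,\qquad\Big|\int\psi\,d(P-Q)\Big|\le\Big(8h^2\int\psi^2dQ\Big)^{1/2}+2h^2.$$

The next lemma controls the design on events of small probability.

**Lemma 7.** *Let $G:\mathbb R^d\to[0,1]$ be measurable, let $v$ and $\beta$ be unit vectors, and let $\xi$ be $x^\top v$ or $S^\top v$.*

*(a) $\mathbb E[G|\xi|]\le L(\mathbb EG+\varepsilon^2)$ and $\mathbb E[Ge^{|\xi|/L}]\le3\,\mathbb EG+\varepsilon^2$.*

*(b) $\mathbb EG(x+tv)\le e^{L|t|}(\mathbb EG(x)+\varepsilon^2)$ for all $t$.*

*(c) Suppose $G$ depends only on $x^\top\beta$, and the component of a vector $\delta$ orthogonal to $\beta$ is $\nu v$ with $\nu>0$. Then*
$$\mathbb E[G\,\mathbf 1\{|x^\top\delta|\le\tau\}]\le(\tau/\nu)\,\mathbb E[G\,|S^\top v|].$$

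*(d) For all $\rho,r>0$,*
$$\sup_uD_\rho(u)\le8(1+\rho/r)^2\sup_uD_r(u),\qquad\omega_\beta(\rho)\le8(1+\rho/r)^2e^{L(\rho+r)}(\omega_\beta(r)+\varepsilon^2).$$

The choice of $\Lambda$ in the three cases is dictated by the following estimates.

**Lemma 8.** *Let $\beta,\beta',v$ be unit vectors with $v\perp\beta$ and $\|\beta'-\beta\|\le\rho$, where $0<r\le\rho\le1/(\Lambda L)$. Put $u=x^\top\beta$, $\Delta=x^\top(\beta'-\beta)$ and $\bar\omega=\omega_\beta(r)+\varepsilon$. In each of the three cases:*

*(a) $\mathbb E[D_r(u)|S^\top v|]\le2\Lambda\bar\omega$.*

*(b) $\mathbb E\big[D_{r+|\Delta|}(u)\,e^{|x^\top v|/\Lambda}\,\mathbf 1\{|x^\top v|>\Lambda\}\big]\le C\{\rho/(\Lambda r)\}^2\bar\omega$.*

*(c) $H^2(\beta,\beta')\le C(\Lambda\rho/r)^2\bar\omega$.*

**Lemma 9.** *Under the hypotheses of Theorem 1, $\|\bar\beta-\beta^*\|\le R_0/2$ with probability at least $1-\alpha/2$.*

*Proof of Theorem 1.* The definitions give $R_0\le\min\{\gamma^2/32,\ 1/(160\Lambda L)\}$.

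**Step 1: the population direction.** Fix $R\le R_0$ and $r=R/(40\Lambda)$. Let $\beta$ be a unit vector, put $\delta=\beta^*-\beta$, and suppose that

$$R/2<\|\delta\|\le R,\qquad\omega_\beta(r)\ge\varepsilon. \tag{5.1}$$

Write $u=x^\top\beta$ and $\Delta=x^\top\delta$, so that $u^*=u+\Delta$. Let $m$ and $\mu$ be the quantities of Lemma 5 for the pair $(u-r,u+r)$, evaluated at $w=u^*$. They are functions of $x$. Define
$$M=\mathbb E\mu\ge\omega_\beta(r),\qquad V=(I-\beta\beta^\top)\,\mathbb E[mx].$$
Note that $\bar\omega\le2M$.

Both $\beta$ and $\beta^*$ are unit vectors, so $\beta^\top\delta=-\|\delta\|^2/2$. The component of $\delta$ orthogonal to $\beta$ therefore has length at least $0.4R$. On the event $|\Delta|\le r$ we have $\mu=D_r(u)$. Lemmas 7(c) and 8(a) give
$$\mathbb E[\mu\,\mathbf 1\{|\Delta|\le r\}]\le\frac r{0.4R}\cdot4\Lambda M=\frac M4.$$

By Lemma 5(a), $m\Delta\ge r\mu$ when $|\Delta|>r$, and $m\Delta\ge-r\mu$ otherwise. Hence $\mathbb E[m\Delta]\ge rM/2$. Lemma 7(a) gives $|\mathbb E[mu]|\le2LM$, so

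$$V^\top\delta=\mathbb E[m\Delta]+\tfrac12\|\delta\|^2\,\mathbb E[mu]\ge\frac{rM}2-R^2LM\ge\frac{RM}{160\Lambda}. \tag{5.2}$$

Now let $v\perp\beta$ with $\|v\|\le1$, and put $\xi=x^\top v$. Lemma 5(c) gives $\mu\le4D_{r+|\Delta|}(u)$. Splitting at $|\xi|=\Lambda$ and applying Lemma 8(b) with $\rho=R$, we obtain

$$\mathbb E[\mu e^{|\xi|/\Lambda}]\le CM,\qquad\text{and hence}\qquad\|V\|\le C\Lambda M. \tag{5.3}$$

**Step 2: sampling error at one point.** Let $\eta=h^2(P_x,Q_{u^*})$, which vanishes except in case (A). In that case $\Lambda=L$ and $\mathbb E\eta\le\varepsilon\le M$. Lemma 7(a) then shows that the first bound in (5.3) also holds with $\mu+\eta$ in place of $\mu$.

Put $\zeta=\psi_{u-r,u+r}(y)\,\xi$. Lemmas 5(b) and 6 give
$$\mathbb E[\psi^2\mid x]\le4(\mu+\eta),\qquad|\mathbb E[\psi\mid x]-m|\le4\sqrt{\eta\mu}+2\eta.$$
Since $|\psi|\le1$, it follows that $\mathbb E|\zeta|^j\le Cj!\,\Lambda^jM$ for all $j\ge2$. By Cauchy–Schwarz, $|\mathbb E\zeta-V^\top v|\le C\Lambda\sqrt{\varepsilon M}$.

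For any $\varepsilon'\ge\varepsilon$, Bernstein's inequality now gives

$$|(\widehat V_r(\beta)-V)^\top v|\le C\Lambda\big(\sqrt{M\varepsilon'}+\varepsilon'\big) \tag{5.4}$$

with probability at least $1-2e^{-n\varepsilon'}$. Both $\widehat V_r(\beta)$ and $V$ are orthogonal to $\beta$, so (5.4) holds for any fixed unit vector $v$.

**Step 3: all possible iterates.** Consider the $k$-sparse points $z$ of the lattice $\gamma^2R(16\sqrt k)^{-1}\mathbb Z^d$ with $\|z-\beta^*\|\le R$. Let $\mathcal B(R)$ consist of those normalizations $z/\|z\|$ that also lie within distance $R$ of $\beta^*$. Comparing volumes on each support gives
$$|\mathcal B(R)|\le(ed/k)^k(C/\gamma^2)^k.$$

Apply (5.4) to every $t<T$, every $\beta\in\mathcal B(R_t)$ satisfying (5.1) with $R=R_t$, and every $v$ in a $1/2$-net of each coordinate sphere of dimension $\min(3k,d)$. Since $k\le258s/\gamma^4$, the choice $\varepsilon'=C\gamma^{-5}\varepsilon$ makes the total failure probability at most $\alpha/2$. We work on the event where these bounds and the conclusion of Lemma 9 hold.

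Set $\bar\varepsilon=C\Lambda^4\varepsilon'$ with $C$ large. If $\omega_\beta(r_t)\ge\bar\varepsilon$, then $M\ge\bar\varepsilon$, and therefore
$$\|\widehat V_{r_t}(\beta)-V\|_{(3k)}\le\frac M{320\Lambda}.$$
The vector $\delta$ is $2k$-sparse. So (5.2) and (5.3) give
$$\widehat V_{r_t}(\beta)^\top\delta\ge\frac{R_tM}{320\Lambda},\qquad\|\widehat V_{r_t}(\beta)\|_{(3k)}\le C_1\Lambda M,$$
where $C_1\ge1$ does not depend on $c_0$. Fix $c_0=1/(320C_1)$. Then $\bar\varepsilon\le C\Lambda^{14}\varepsilon$, and the normalized direction $g=\widehat V_{r_t}(\beta)/\|\widehat V_{r_t}(\beta)\|_{(3k)}$ satisfies

$$g^\top(\beta^*-\beta)\ge\gamma R_t. \tag{5.5}$$

**Step 4: one iteration.** We use two elementary inequalities. For any nonzero $z$ and any unit vector $\theta$,

$$\|\mathcal T_kz-\beta^*\|\le(1+\gamma^2/16)\|z-\beta^*\|,\qquad\Big\|\frac z{\|z\|}-\theta\Big\|\le\frac{\|z-\theta\|}{\|z\|^{1/2}}. \tag{5.6}$$

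The first is trivial if $k=d$. Otherwise, let $J$ be the set of retained coordinates and $N=\operatorname{supp}\beta^*\setminus J$. Then $\mathcal T_kz-\beta^*=(z-\beta^*)_{J\cup N}-z_N$. Each entry of $z_N$ is dominated in magnitude by at least $k-s$ entries of $z$ outside $\operatorname{supp}\beta^*$. Thus $\|z_N\|^2\le\frac s{k-s}\|z-\beta^*\|^2$, which proves the first inequality. The second follows from the identity
$$\|z-\theta\|^2=(\|z\|-1)^2+\|z\|\,\big\|z/\|z\|-\theta\big\|^2 .$$

Rounding moves a $k$-sparse vector by at most $\gamma^2R/32$. Together with (5.6) and Lemma 9, this gives $\beta^{(0)}\in\mathcal B(R_0)$. We claim that

$$\beta^{(t)}\in\mathcal B(R_t)\ \text{ and }\ \omega_{\beta^{(t)}}(r_t)\ge\bar\varepsilon\quad\Longrightarrow\quad\beta^{(t+1)}\in\mathcal B(R_{t+1}). \tag{5.7}$$

Let $z=\beta^{(t)}+\gamma R_tg/2$. Let $\mathcal I$ be the union of the supports of $\beta^{(t)}$, $\beta^*$ and $\mathcal T_kz$. Then $\|g_{\mathcal I}\|\le1$ and $\mathcal T_kz=\mathcal T_k(z_{\mathcal I})$.

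If $\|\beta^{(t)}-\beta^*\|\le R_t/2$, then $\|z_{\mathcal I}-\beta^*\|\le3R_t/4$. Otherwise, (5.5) gives $\|z_{\mathcal I}-\beta^*\|^2\le(1-3\gamma^2/4)R_t^2$. In both situations the distance is at most $(1-\gamma^2/4)R_t$.

After thresholding and rounding, the distance to $\beta^*$ is at most $(1-5\gamma^2/32)R_t$. Normalization multiplies it by at most $1+R_t\le1+\gamma^2/32$. The result is at most $R_{t+1}$, which proves (5.7).

We also need a bound that holds for any data. The vector $\mathcal T_kz$ is a nearest $k$-sparse vector to $z_{\mathcal I}$, so $\|\mathcal T_kz-\beta^{(t)}\|\le2\|z_{\mathcal I}-\beta^{(t)}\|\le\gamma R_t$. After rounding and normalization, $\|\beta^{(t+1)}-\beta^{(t)}\|\le2\gamma R_t$. Summing the geometric series gives

$$\|\widehat\beta-\beta^{(t)}\|\le16R_t/\gamma\qquad\text{for all }t\le T. \tag{5.8}$$

**Step 5: conclusion.** If $\omega_{\beta^{(t)}}(r_t)\ge\bar\varepsilon$ for all $t<T$, then (5.7) gives $\|\widehat\beta-\beta^*\|\le R_T\le\exp(-cT/\Lambda^4)$.

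Otherwise, let $t$ be the first index with $\omega_{\beta^{(t)}}(r_t)<\bar\varepsilon$. By (5.7) and (5.8), both $\beta^*$ and $\widehat\beta$ lie within distance $\rho=16R_t/\gamma$ of $\beta^{(t)}$. We have $\rho\le1/(\Lambda L)$ and $\Lambda\rho/r_t\le C\Lambda^4$. Lemma 8(c), applied twice, and the triangle inequality yield
$$H^2(\widehat\beta,\beta^*)\le C\Lambda^8(\bar\varepsilon+\varepsilon)\le C\Lambda^{22}\varepsilon.$$

Finally, in case (G), suppose $\omega(r)\ge4\bar\varepsilon$. By Lemma 5(c), $\omega(r')\ge\bar\varepsilon$ for all $r'\ge r$. Hence $r_t<r$, and $\|\widehat\beta-\beta^*\|\le2\rho\le Cr$. This proves (3.3). ∎

### 5.2 Proof of Corollary 2

A log-concave density with variance $\sigma^2$ is unimodal and bounded by $1/\sigma$. Hence $h^2(Q_u,Q_{u'})\le|f(u)-f(u')|/\sigma$.

Let $1/B\le\|\beta\|\le B$ and $\|\beta'-\beta\|\le\rho\le1$, and put $u=x^\top\beta$. By monotonicity of $f$,

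$$H^2(\beta,\beta')\le\mathbb P\big(|x^\top(\beta'-\beta)|>\sqrt\rho\big)+\sigma^{-1}\mathbb E[f(u+\sqrt\rho)-f(u-\sqrt\rho)]\le CK^2B^3\sqrt\rho. \tag{5.9}$$

The last step uses Markov's inequality and $\frac d{dt}\mathbb Ef(u+t)=-\mathbb E[f(u+t)S^\top\beta]/\|\beta\|^2$.

Choose $\rho$ so that the right side of (5.9) equals $\alpha^2/(2n)$, and place a grid of spacing $\rho$ on $[1/B,B]$. Moving $\|\beta^*\|$ to the nearest grid point changes the law of the sample by at most $\alpha$ in total variation. We may therefore assume that $\|\beta^*\|$ lies on the grid.

For each grid point $t$, run Algorithm 1 on the first half of the sample, with channel $u\mapsto Q_{tu}$ and $T=\lceil C\Lambda^4\log(B/\rho)\rceil$. Multiply the output by $t$, and discard any run whose initialization is undefined. This produces candidates $\beta_1,\dots,\beta_N$. By Theorem 1 and (5.9), with probability at least $1-\alpha$ some candidate $\beta_j$ satisfies $H^2(\beta_j,\beta^*)\le\eta_0:=C\Lambda^{22}\varepsilon$.

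We select a candidate as in $\rho$-estimation. Let $\psi_{il}(x,y)$ be the function $\psi$ of the pair $(Q_{x^\top\beta_i},Q_{x^\top\beta_l})$, chosen antisymmetric in $(i,l)$. Let $A_{il}$ be its average over the second half of the sample, and put $D_{il}=\mathbb E\,D(Q_{x^\top\beta_i},Q_{x^\top\beta_l})$.

Under $\beta_j$, the variable $\psi_{jl}$ has mean $-D_{jl}$ and second moment at most $2D_{jl}$. Since $\log(N/\alpha)\le Cn\varepsilon$, Lemma 6 and Bernstein's inequality give, with probability at least $1-\alpha$,
$$A_{jl}\le-D_{jl}/2+C\eta_0\qquad\text{for all }l.$$
Choose $i$ to minimize $\max_lA_{il}$. Then
$$D_{ji}/2-C\eta_0\le A_{ij}\le\max_lA_{jl}\le C\eta_0.$$
Thus $H^2(\beta_i,\beta_j)\le C\eta_0$, and the triangle inequality completes the proof. ∎

### 5.3 Proof of Theorem 3

The sparse Varshamov–Gilbert lemma (Yang et al., 2015, Lemma 8) provides $N$ unit vectors $v\in\mathbb R^{d-1}$ with $s-1$ nonzero entries, pairwise distances at least $2^{-1/2}$, and $\log N\ge cs\log(ed/s)$. Put $\beta_v=(\sqrt{1-r^2},\,rv)$. These vectors are more than $2r/3$ apart.

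Let $U$ and $Z$ be independent standard normal variables. Put $U'=\sqrt{1-r^2}\,U$ and $W=U'+rZ$, and let $Y\sim Q_W$. Consider the reference law under which $y$ given $x$ is distributed as $Y$ given $U=x_1$. For every $v$, the Kullback–Leibler divergence of one observation from this reference is the conditional mutual information $I(Z;Y\mid U)$. By Fano's inequality, it suffices to show

$$I(Z;Y\mid U)\le C\sum_{j\ge0}\omega(2^{-j}r)+C\varepsilon^2. \tag{5.10}$$

A binary variable that selects between two laws $P_0$ and $P_1$ carries at most $D(P_0,P_1)$ information, whatever its prior. Indeed, each of the two laws has chi-square divergence $D(P_0,P_1)$ from their average.

We reveal $Z$ through binary questions. First ask whether $|Z|>l$ for $l=1,2,\dots$, until the answer is no. Then ask for the sign of $Z$. Finally, repeatedly bisect the remaining unit interval. By joint convexity of $D$ and Lemma 5(c), the expected information from these questions is bounded as follows.

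- Question $l$ contributes at most $4\,\mathbb P(|Z|>l-1)\,\mathbb E[D_{r|Z|}(U')\mid|Z|>l]$.
- The sign contributes at most $4\,\mathbb ED_{r(1+|Z|)}(U')$.
- Bisecting an interval of length $2^{-j}$ contributes at most $4\,\mathbb ED_{2^{-j}r}(W)=4\omega(2^{-j}r)$.

The density of $U'$ is at most twice that of $U$, and $Lr\le C$. So Lemma 7(d) gives, for $z>0$,
$$\mathbb ED_{rz}(U')\le C(1+z)^2e^{Cz}(\omega(r)+\varepsilon^2).$$
Since $Z$ has Gaussian tails, the first two kinds of contribution sum to at most $C(\omega(r)+\varepsilon^2)$. The answers determine $Z$, so the chain rule for mutual information proves (5.10). ∎

### 5.4 Proof of Theorem 4

The reduction is in the spirit of Song, Zadik and Bruna (2021). Let $d'=d-1$, $N=nd$ and $r=\sqrt{d'}/N$. Let $\vartheta$ be the density of $e'\bmod1$, extended periodically. We take the noise density to be $\vartheta(Nt)\mathbf 1\{0\le t\le1\}$.

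Given a sample $(x',z)$ with $z\in[0,1)$, draw $x_1\sim N(0,1)$ and $J$ uniform on $\{0,\dots,N-1\}$. Set
$$x=(x_1,x'),\qquad y=\sqrt{1-r^2}\,x_1+(z+J)/N.$$

If the input is a CLWE sample, then $y-\sqrt{1-r^2}\,x_1$ has conditional density $\vartheta(Nt-\sqrt{d'}\,w^\top x')$ on $[0,1]$. In the regression model with $\beta^*=(\sqrt{1-r^2},\,rw)$, its density is given by the same formula on the interval $rw^\top x'+[0,1]$. The two laws differ by at most $r+1/N$ in total variation. For $n+1$ samples the difference is $o(1)$.

Run the supposed estimator on $n$ transformed samples. Accept if, on one further sample, $N(y-x^\top\widehat\beta)$ is within $0.1$ of an integer.

If the input is uniform, the test accepts with probability $0.2$. Under the regression model with parameter $\widehat\beta$, the acceptance event has probability at least $0.99$. Since $H^2\le0.01$ implies total variation distance at most $0.15$, the test accepts CLWE input with probability at least $\frac23(0.84)-o(1)>0.5$. This contradicts the assumption. ∎

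For the remark following Theorem 4, note that shifting this noise by $t$ changes its law by at most $CN|t|$ in total variation. The selection rule of §5.2, applied to a net of mesh $1/(nN)$, gives the stated rate.

## 6 Conclusion

Slope bounds on a known monotone link are not needed for efficient optimal estimation. Above a signal threshold, one thresholded iteration attains the Le Cam–Birgé rate for every monotone channel. The constant is absolute for Gaussian design, and the loss is polylogarithmic for smooth sub-exponential designs.

We have not optimized the exponent of the logarithm, and we do not know whether it can be removed. Designs without a density, and confidence intervals for single coordinates under irregular links, are not treated here.

## A Proof of Auxiliary Results

### A.1 Properties of the Tests

*Proof of Lemma 5.* Let $\varphi$ be bounded and nondecreasing, and let $w<w'$. The function $\psi_{w,w'}$ is nondecreasing and integrates to zero against $Q_w+Q_{w'}$. Chebyshev's association inequality gives
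$$\int\varphi\,d(Q_{w'}-Q_w)=\int\varphi\,\psi_{w,w'}\,d(Q_w+Q_{w'})\ge0.$$
So $w\mapsto\int\varphi\,dQ_w$ is nondecreasing. In particular, $m$ and $F$ are nondecreasing.

(a) The definition of $\psi$ gives $m(v)+m(u)=0$ and $m(v)-m(u)=2D$. The claim follows from the monotonicity of $m$.

(b) The function $\psi-\psi^2/2$ is nondecreasing because $|\psi|\le1$. For $w\ge v$, therefore,
$$m(w)-\tfrac12\int\psi^2dQ_w\ge D-\tfrac12\int\psi^2dQ_v\ge0.$$
The case $w\le u$ is symmetric, using $\psi+\psi^2/2$. For $w\in[u,v]$, the monotonicity of the positive and negative parts $\psi_\pm$ gives
$$\int\psi^2dQ_w\le\int\psi_+^2dQ_v+\int\psi_-^2dQ_u\le2D.$$

(c) Let $A=m(v_1)-m(u_1)$. By (a) and the monotonicity of $m$, we have $A\ge\mu(w)$. By (b), $\int\psi^2d(Q_{u_1}+Q_{v_1})\le2A$. Cauchy–Schwarz gives
$$A=\int\psi\,\psi_{u_1,v_1}\,d(Q_{u_1}+Q_{v_1})\le\sqrt{2A}\,\sqrt{2D(Q_{u_1},Q_{v_1})},$$
so $A\le4D(Q_{u_1},Q_{v_1})$. ∎

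*Proof of Lemma 6.* Take densities $p$ and $q$, and put $t=\sqrt p-\sqrt q$, so that $\int t^2=2h^2$. The first claim follows from $p\le2q+2t^2$. The second follows from $p-q=2t\sqrt q+t^2$ and Cauchy–Schwarz. ∎

### A.2 Properties of the Design

*Proof of Lemma 7.* For $\lambda\ge4K$, Assumption 2 implies

$$\mathbb E[e^{2|\xi|/\lambda}\mathbf 1\{|\xi|>\lambda\}]\le2e^{-\lambda/(2K)}. \tag{A.1}$$

For $\lambda=L$ the right side is at most $\varepsilon^2$. Splitting at $|\xi|=L$ proves (a).

For (b), the function $t\mapsto\mathbb EG(x+tv)=\int G(z)p(z-tv)\,dz$ is absolutely continuous, with derivative $-\mathbb E[G(x+tv)S^\top v]$. Apply (a) and Grönwall's inequality.

For (c), let $\varphi$ be truncation to $[-\tau,\tau]$. Since $G$ is constant in the direction $v$, integration by parts along $v$ gives
$$\nu\,\mathbb E[G\,\varphi'(x^\top\delta)]=-\mathbb E[G\,\varphi(x^\top\delta)\,S^\top v]\le\tau\,\mathbb E[G\,|S^\top v|].$$

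For (d), put $l=\lceil\rho/r\rceil$ and divide $[u-lr,u+lr]$ into $l$ intervals of length $2r$. Their centers are $u+t_j$ with $|t_j|\le\rho+r$. Lemma 5(c) and the triangle inequality for $h$ give
$$D_\rho(u)\le4D_{lr}(u)\le8l\sum_{j=1}^lD_r(u+t_j).$$
Taking suprema gives the first bound. Taking expectations and applying (b) gives the second. ∎

*Proof of Lemma 8.* **Case (G).** Here $S^\top v=-x^\top v$ is independent of $u$, which proves (a).

Write $\Delta=\nu Z-\frac12\|\beta'-\beta\|^2u$, where $\nu\le\rho$ and $Z$ is standard normal. The pair $(Z,x^\top v)$ is independent of $u$. Since $L\rho\le1$, Lemma 5(c) gives
$$D_{r+|\Delta|}(u)\le4D_{\rho(2+|Z|)}(u)+\mathbf 1\{|u|>L\}.$$
By Lemma 7(d) and (A.1), the expectation of the right side over $u$ is at most $C(\rho/r)^2(2+|Z|)^2e^{|Z|}\bar\omega$. Hence
$$\mathbb E[D_{r+|\Delta|}(u)\,e^{|x^\top v|}]\le C(\rho/r)^2\bar\omega.$$
This proves (b). It also proves (c), because $h^2(Q_u,Q_{u+\Delta})\le4D_{r+|\Delta|}(u)$.

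**Cases (A) and (B).** In both cases there is $\kappa\ge1$ such that

$$\sup_uD_r(u)\le\kappa\bar\omega,\qquad\Lambda=32K\log(2K\kappa). \tag{A.2}$$

Indeed, the inequality always holds with $\kappa=1/\varepsilon$, because $D_r\le1$.

In case (B), let $\bar D(t)$ be the divergence between the shifts of the noise by $-t$ and $t$. Then $D_r(u)=\bar D(t)$ for some $t\in[ar,br]$. Lemma 7(d), applied to the location channel, shows that any two such values differ by a factor of at most $8(1+b/a)^2$. So the inequality also holds with $\kappa=32b^2/a^2$, and we take the smaller of the two values.

By (A.1) and (A.2),
$$\mathbb E[D_r(u)|S^\top v|]\le\Lambda\bar\omega+2\kappa\Lambda e^{-\Lambda/(2K)}\bar\omega\le2\Lambda\bar\omega,$$
which is (a).

Next, Lemma 7(d) gives $D_{r+|\Delta|}(u)\le8(2+|\Delta|/r)^2\kappa\bar\omega$. By Cauchy–Schwarz and (A.1), the left side of (b) is at most
$$C\kappa K^2e^{-\Lambda/(4K)}(\rho/r)^2\bar\omega.$$
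Since $e^{-\Lambda/(4K)}=(2K\kappa)^{-8}$ and $\Lambda\le64K^2\kappa$, this proves (b). The argument does not use $v\perp\beta$.

For (c), let $v$ be the direction of $\beta'-\beta$. On the event $|x^\top v|\le\Lambda$, we have $h^2(Q_u,Q_{u+\Delta})\le4D_{\Lambda\rho}(u)$. Its expectation is at most $C(\Lambda\rho/r)^2\bar\omega$, by Lemma 7(d) and $L\Lambda\rho\le1$. The complementary event is controlled by (b). ∎

### A.3 The Initial Estimator

*Proof of Lemma 9.* Put $w=\mathbb E[F(u^*)x]$, so that $\|w\|\le K$ and $w^\top\beta^*\ge\varsigma$. Even under misspecification, $|\mathbb E[\chi(y)\mid x]-F(u^*)|\le\sqrt2\,h(P_x,Q_{u^*})$. Hence $\|\mathbb E\widehat w-w\|\le CK\sqrt\varepsilon$. Bernstein's inequality over nets of sparse unit vectors gives

$$\|\widehat w-w\|_{(2s)}\le CK\sqrt\varepsilon \tag{A.3}$$

with probability at least $1-\alpha/4$.

In case (G), $w$ is a positive multiple of $\beta^*$. Therefore $\|\mathcal T_s\widehat w-w\|\le2\|\widehat w-w\|_{(2s)}$, and
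$$\|\bar\beta-\beta^*\|\le C\sqrt\varepsilon/\varsigma\le R_0/2.$$

For the other cases, let $\mathcal K=\{\beta:\|\beta\|\le1,\ \|\beta\|_1\le\sqrt s\}$. Then $\sup_{\beta\in\mathcal K}|z^\top\beta|\le2\|z\|_{(s)}$ for every $z$. By (A.3), $\beta^*$ is feasible in (2.3), and $w^\top\tilde\beta\ge\varsigma/4$.

Each summand in (2.3) is a $1$-Lipschitz function of $x_i^\top\beta$ that vanishes at zero. We apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) to exponential moments. This reduces the uniform deviation of the objective over $\mathcal K$ to $C\|n^{-1}\sum_i\pm x_i\|_{(s)}$, with independent random signs. As in (A.3), the deviation is at most $CK\sqrt\varepsilon$ with probability at least $1-\alpha/4$. Writing $\Delta=x^\top(\tilde\beta-\beta^*)$, we conclude that

$$\mathcal E:=\mathbb E\int_{u^*}^{u^*+\Delta}[F(t)-F(u^*)]\,dt\le CK\sqrt\varepsilon. \tag{A.4}$$

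Decompose $\tilde\beta=\lambda\beta^*+\nu v$, where $v\perp\beta^*$ is a unit vector, $\lambda\le1$ and $0\le\nu\le1$. We first bound $\nu$, and may assume $\nu>0$. Set $\tau=\nu/(4L)$ and $G(u)=F(u+\tau)-F(u)$. Since $F$ is nondecreasing,
$$\mathcal E/\tau\ge\mathbb E[G(u^*)\mathbf 1\{\Delta\ge2\tau\}]+\mathbb E[G(u^*-\tau)\mathbf 1\{\Delta\le-2\tau\}].$$

Replacing $x$ by $x+\tau\beta^*$ increases $u^*$ by $\tau$ and does not increase $\Delta$. Applying Lemma 7(b) to the second term therefore gives
$$\mathbb E[G(u^*)\mathbf 1\{|\Delta|\ge2\tau\}]\le2\mathcal E/\tau+2\varepsilon^2.$$
On the complementary event, Lemma 7(c) and (a) give
$$\mathbb E[G(u^*)\mathbf 1\{|\Delta|\le2\tau\}]\le\tfrac12(\mathbb EG(u^*)+\varepsilon^2).$$

Adding these bounds and using Assumption 3, we find $\varsigma\tau\le\mathbb EG(u^*)\le4\mathcal E/\tau+5\varepsilon^2$. By (A.4) and the sample size condition,
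$$\nu\le CL(K/\varsigma)^{1/2}\varepsilon^{1/4}\le\varsigma/(8K).$$

Finally, $\varsigma/4\le w^\top\tilde\beta\le\lambda\,w^\top\beta^*+K\nu$ and $0<w^\top\beta^*\le K$. Hence $\lambda\ge\varsigma/(8K)$, and
$$\|\bar\beta-\beta^*\|\le\nu/\lambda\le CL(K/\varsigma)^{3/2}\varepsilon^{1/4}.$$
Since $R_0\ge cL^{-4}$, this is at most $R_0/2$ when $\varepsilon L^{20}\le c(\varsigma/K)^6$. ∎
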